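\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[noadjust]{cite}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Tight Bounds for Sketching Priority Steiner Tree Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The parallel algorithm of [Darabi Sahneh et al., 2021] for the Priority Steiner Tree (PST) problem needs only one number for each pair of terminals. From this table it approximates the PST cost of every subset of the $h$ terminals with ratio $\lceil\log_2 h\rceil+1$. We determine how far this ratio can be improved by storing more, or different, information. A \emph{sketch} is any bit string from which the costs of all subsets can be approximated. For networks with $k$ priorities and polynomially bounded integer weights, the best ratio of a sketch with $h^{1+\delta}$ bits is $\Theta(\min\{k,\log h\}/\delta)$ when $6\log\log h/\log h\le\delta\le1$, and $\Theta(\min\{k,\log h/\log(1+\delta)\})$ when $1\le\delta\le h$. Thus no sketch of polynomial size beats $\min\{k,\log h\}$ by more than a constant factor, although without priorities polynomial size suffices for ratio $1+\varepsilon$. We then show that for a fixed ratio $\alpha$ and more than $\alpha$ priorities, the optimal size is $\exp(\widetilde\Theta(h^{1/\lfloor\alpha\rfloor}))$. The lower bounds are information-theoretic and use no unproved assumption.
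\keywords{priority Steiner tree \and sketching \and lower bounds \and network design}
\end{abstract}

\section{Introduction}
We study how much of a network must be remembered in order to price multicast trees whose receivers have different quality of service requirements. This question arises when a network is processed first and its receivers are chosen later, or when the network and the receivers are known to different processors. The costs in question are the following.

\begin{definition}[Priority Steiner Tree (PST)]
A \emph{network} consists of an undirected graph $G=(V,E)$, a source $s$, a set $T\subseteq V\setminus\{s\}$ of $h$ terminals with priorities $P(v)>0$, and weights $w(e,p)$ that are nondecreasing in the rate $p$, with $w(e,0)=0$. A \emph{PST for $S\subseteq T$} is a tree containing $S\cup\{s\}$, with a rate $R(e)$ on each edge, such that all edges between $v\in S$ and $s$ have rate at least $P(v)$. Its weight is $\sum_e w(e,R(e))$, and $\OPT(S)$ is the minimum weight.
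\end{definition}

Let $P(s)=\infty$, and let $\sigma(u,v)$ be the $u$--$v$ distance at rate $\min\{P(u),P(v)\}$. Algorithm~2 of Darabi Sahneh, Kobourov and Spence~\cite{DKS} orders the terminals by priority. It joins each one, independently of the others, to the earlier terminal or source that minimizes $\sigma$. They show that the connection costs sum to at most $\lceil\log_2h\rceil+1$ times the optimum.

These costs depend on the graph only through the table $\sigma$, and the same table serves every $S\subseteq T$. With $k$ priorities, it also gives ratio $2k$, by one minimum spanning tree per priority. So roughly $h^2$ numbers determine all $2^h$ costs within $O(\min\{k,\log h\})$, however large $G$ is.

For ordinary Steiner trees, larger tables help greatly: tabulating all sets of $2^{O(1/\varepsilon)}$ terminals lowers the ratio from $2$ to $1+\varepsilon$~\cite{BD}. We ask whether any stored information can do the same in the presence of priorities. To count bits, let $\mathcal N(h,k)$ be the class of networks with $T=\{1,\dots,h\}$, at most $k$ priorities, integer weights, and $\OPT(\{v\})\le h^2$ for all $v\in T$. Any larger fixed power of $h$ gives the same results. The size of $G$ is unrestricted.

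\begin{definition}[Sketch]
A \emph{$b$-bit sketch with ratio $\alpha$} consists of an encoder and a decoder. The encoder maps each network in $\mathcal N(h,k)$ to one of at most $2^b$ strings. Given this string and any $S\subseteq T$, the decoder returns a number in $[\OPT(S),\alpha\,\OPT(S)]$. Neither has a limit on its running time.
\end{definition}

\begin{problem}[\textsc{PST Sketching}]
Determine $\alpha^*(h,k,b)$, the infimum of the ratios of $b$-bit sketches.
\end{problem}

A sketch may be a table. It may also be a smaller graph that emulates $G$, including a node-weighted or directed one.

\paragraph*{Notation.}
Logarithms have base $2$ unless indicated, and $[n]=\{1,\dots,n\}$. We use the Chernoff bound in the following form: if $Y$ is a sum of independent $[0,1]$-valued variables and $a>0$, then $\Pr[Y\ge a]\le(\ee\,\mathbb E[Y]/a)^a$.

\subsection{Related work}
Charikar et al.~\cite{CNS} gave a $\min\{2\ln h+2,k\rho\}$-approximation for PST, where $\rho$ is the ratio for Steiner tree. The sharper bound of~\cite{DKS} comes from repeatedly pairing terminals, a technique also used by Marathe et al.~\cite{MRS}. Chuzhoy et al.~\cite{CGNS} proved $\Omega(\log\log|V|)$-hardness unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Lower bounds for online algorithms are due to Imase and Waxman~\cite{IW} and, with priorities, to Angelopoulos~\cite{Ang}. Recently, Gholami and Hajiaghayi~\cite{GH} showed that the natural LP has integrality gap $\Theta(\log h)$.

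None of these results bounds the size of a sketch, but we borrow from their constructions. Attaching terminals along paths by free edges that only some priorities may use comes from~\cite{CGNS,Gup}. Refining a path level by level goes back to~\cite{IW}. Charging to inclusion-maximal aligned segments, as in Lemma~\ref{lem:rails}, is also used in~\cite{GH}.

With one priority, the theorem of Borchers and Du~\cite{BD} gives polynomial sketches with ratio $1+\varepsilon$. It also underlies the approximate kernel of Lokshtanov et al.~\cite{LPRS}. For pairwise distances, spanners~\cite{ADD} give stretch $O(1/\delta)$ at size $h^{1+\delta}$, and counting arguments show that this order is necessary~\cite{Mat,TZ,GHP}. Those arguments give nothing beyond quadratic size.

Badanidiyuru et al.~\cite{BDF} showed that the best ratio for polynomial sketches of general subadditive functions is $h^{1/2\pm o(1)}$. Their lower bound, like that of Balcan and Harvey~\cite{BH}, uses many nearly disjoint sets, each of which can be made cheap or expensive independently. We follow this plan in Section~\ref{sec:large}.

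The result of~\cite{BDF} already settles polynomial sketches for the node-weighted problem of~\cite{DKS}. Its costs are monotone and subadditive. Conversely, every such function $f$ with $f(\emptyset)=0$ is realized by adding, for each $A\subseteq T$, a vertex of weight $f(A)$ adjacent to $A\cup\{s\}$. For edge-weighted PST we know of no earlier superconstant lower bound at quadratic size or above.

\subsection{Our results}
We determine the best ratio from nearly linear to exponential size.

\begin{theorem}\label{thm:main}
For all sufficiently large $h$ and all $k\ge1$,
\[
\alpha^*(h,k,h^{1+\delta})=
\begin{cases}
\Theta\!\left(\dfrac{\min\{k,\log h\}}{\delta}\right)&\text{if }\ \dfrac{6\log\log h}{\log h}\le\delta\le1,\\[3mm]
\Theta\!\left(\min\left\{k,\dfrac{\log h}{\log(1+\delta)}\right\}\right)&\text{if }\ 1\le\delta\le h,
\end{cases}
\]
with absolute constants. If $\delta\to\infty$ and $\delta=h^{o(1)}$, then
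\[\alpha^*(h,k,h^{1+\delta})=(1+o(1))\min\{k,\log h/\log\delta\}.\]
\end{theorem}

When $k$ is unrestricted, the two cases read $\Theta(\log h/\log(1+\delta))$. In particular, the ratio of the parallel algorithm of~\cite{DKS} is optimal up to a constant factor among all sketches of any fixed polynomial size. At size $h\log^{c}h$, for fixed $c\ge6$, the best ratio is $\Theta(\log^2h/\log\log h)$.

For constant ratios, the required size drops abruptly at the integers.

\begin{theorem}\label{thm:stair}
Fix a real $\alpha\ge1$. If $k>\alpha$, then a sketch with ratio $\alpha$ needs $2^{\Omega(h^{1/\lfloor\alpha\rfloor})}$ bits, and $2^{O(h^{1/\lfloor\alpha\rfloor}\log h)}$ bits suffice. If $k<\alpha$, then $h^{O(1)}$ bits suffice. The constants depend only on $\alpha$.
\end{theorem}

For example, with two priorities, ratio $2.01$ needs only polynomial size, while ratio $1.99$ needs $2^{\Omega(h)}$ bits. For fixed $k\ge2$, a polynomial sketch therefore cannot improve by any constant on the limiting ratio $k$ of treating the priorities separately.

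Section~\ref{sec:upper} gives the sketches, which adapt known techniques. The lower bounds are the main contribution. Section~\ref{sec:large} covers $\delta\ge1$ and Theorem~\ref{thm:stair}. Those bounds hold even for randomized sketches that answer each fixed $S$ correctly with probability $2/3$. Section~\ref{sec:small} shows that below quadratic size, the loss from priorities and the loss from sparsification multiply. These bounds concern stored information; they do not restrict algorithms that see both $G$ and $S$.

\section{Priority Steiner Tree: Two sketches}\label{sec:upper}
Write $T\cup\{s\}=\{v_0,\dots,v_h\}$ in order of nonincreasing priority, with $v_0=s$. Both sketches store this order and its ties, in $O(h\log h)$ bits.

The \emph{leader} of a nonempty set $A\subseteq T\cup\{s\}$ is its earliest element. Let $\tau(A)$ be the minimum weight of a rate assignment in which every other $v\in A$ has a path of rate at least $P(v)$ to the leader. Then $\tau(\{u,v\})=\sigma(u,v)$. Routing through $s$ shows that $\tau(A)\le|A|h^2$.

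A family $\mathcal A$ of subsets of $S\cup\{s\}$ \emph{connects} $S$ if every $v\in S$ is joined to $s$ by a sequence of elements of priority at least $P(v)$, in which any two consecutive elements lie in a common member of $\mathcal A$. Let $\est_m(S)$ be the minimum of $\sum_{A\in\mathcal A}\tau(A)$ over connecting families whose members have size at most $m$.

We have $\est_m(S)\ge\OPT(S)$. Indeed, give each edge the largest rate it receives from any member of $\mathcal A$. Every $v\in S$ then has a path of rate at least $P(v)$ to $s$, and a maximum spanning forest with respect to the rates preserves this property.

\begin{lemma}\label{lem:table}
For each integer $2\le r\le h+1$, there is a sketch with $O(h^{2r-2}\log h)$ bits and ratio
\[\min\left\{\lfloor\log_rh\rfloor+1,\ k\left(1+\frac1{\lfloor\log(2r-2)\rfloor}\right)\right\}.\]
\end{lemma}
\begin{proof}
Let $m=2r-2$. Store $\tau(A)$ for the at most $(h+1)^m\le\ee^2h^m$ nonempty sets of size at most $m$, and return $\est_m(S)$.

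For the first bound, root an optimal PST for $S$ at $s$. As observed in~\cite{DKS}, its path between $u,v\in S\cup\{s\}$ has rate at least $\min\{P(u),P(v)\}$. Hence $\tau(A)$ is at most the weight of any subtree containing $A$, for $A\subseteq S\cup\{s\}$.

Given $X\subseteq S$, process the tree from the leaves upward. Each vertex passes to its parent one \emph{bundle} of fewer than $r$ elements of $X$. A vertex $y$ merges, one at a time, the bundles of its children, and also $\{y\}$ if $y\in X$. Whenever the merged set reaches size at least $r$, it is closed as a group, and merging restarts from the empty set. A closed group has size at most $2r-2$. The remainder is passed up. At $s$, the remainder together with $s$ forms a last group.

The routes traveled by the members of a group form a subtree containing that group. These subtrees are edge-disjoint, because each edge carries one bundle and bundles are never split. So the values $\tau$ of the groups sum to at most $\OPT(S)$.

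Start with $X=S$, and repeat with $X$ replaced by the at most $|X|/r$ leaders of closed groups. After $\lfloor\log_rh\rfloor+1$ rounds, $X$ is empty. Every $v\in S$ now shares a group with an earlier leader, so the groups connect $S$.

For the second bound we use the theorem of Borchers and Du~\cite{BD}. For every vertex set $Z$ in an edge-weighted graph, there is a connected hypergraph on $Z$, with hyperedges of size at most $m$, whose Steiner tree costs sum to at most $1+1/\lfloor\log m\rfloor$ times that of $Z$. For each priority $p$, apply this with weights $w(\cdot,p)$ to $Z=\{s\}\cup\{v\in S:P(v)=p\}$. The Steiner tree cost of $Z$ is at most $\OPT(S)$, and the $k$ hypergraphs together connect $S$. \qed
\end{proof}

To go below quadratic size we sparsify $\sigma$. It is not a metric, but the greedy spanner of~\cite{ADD} still works if pairs are examined in priority order (Algorithm~\ref{alg:span}).

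\begin{algorithm}[h]
\caption{$\text{SPARSIFY}(\text{table }\sigma,\text{ integer }t\ge1)$}\label{alg:span}
\begin{algorithmic}[1]
\For{$\Delta\in\{0,1,2,4,\dots,2^{\lceil\log(2h^2)\rceil}\}$}
\State Let $H_\Delta$ be the empty graph on $\{v_0,\dots,v_h\}$
\For{each pair $i<j$ with $\sigma(v_i,v_j)\le\Delta$, in nondecreasing order of $j$}
\State Add $v_iv_j$ unless $H_\Delta$ has a $v_i$--$v_j$ path with at most $2t-1$ edges
\EndFor
\EndFor
\State \Return all graphs $H_\Delta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:span}
For each integer $t\ge1$, there is a sketch with $O(h^{1+1/t}\log^2h)$ bits and ratio $4t\min\{\lfloor\log h\rfloor+1,2k\}$.
\end{lemma}
\begin{proof}
Each $H_\Delta$ has girth greater than $2t$, and so has $O(h^{1+1/t})$ edges~\cite{ADD}. For $i<j$, let $\hat\sigma(v_i,v_j)=(2t-1)\Delta$, where $\Delta$ is least such that $H_\Delta$ has a $v_i$--$v_j$ path with at most $2t-1$ edges inside $\{v_0,\dots,v_j\}$.

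Every $\Delta\ge\sigma(v_i,v_j)$ has such a path, so $\hat\sigma\le4t\sigma$. Conversely, both ends of each edge of the path have priority at least $P(v_j)$, so they are within distance $\Delta$ at rate $P(v_j)$. Thus $\sigma\le\hat\sigma$. Return $\est_2(S)$ computed with $\hat\sigma$, and apply the bounds of Lemma~\ref{lem:table} with $r=2$. \qed
\end{proof}

\section{A lower bound for large sketches}\label{sec:large}
Both lower bounds use networks of the following form.
\begin{itemize}
\item The \emph{core} is a graph containing $s$ and no terminal. Its edges have weight $1$ at every positive rate.
\item A \emph{link} joins a terminal $v$ to a core vertex other than $s$. It has weight $0$ at rates up to $P(v)$, and weight $h^2$ at higher rates. Each core vertex has at most one link.
\item Every terminal is joined to $s$ by an edge of weight $h^2$ at every positive rate.
\end{itemize}
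If a construction has fewer than $h$ terminals, we add terminals without links, using an existing priority. In a PST of weight less than $h^2$, the path $\pi_v$ from $v\in S$ to $s$ satisfies:
\begin{equation}\label{eq:links}
\pi_v\text{ uses only core edges and links of terminals of priority at least }P(v).
\end{equation}

\subsection{Construction}
Let $B\ge2$, $L\ge1$ and $q\ge1$ be integers with $qB^L\le h$. Let $0<\varepsilon<1/2$ and $n=B^L$. For $x\in[n]$, let $\ell(x)$ be the largest power of $B$ dividing $x$. Then
\begin{equation}\label{eq:sum}
\sum_{x\in[n]}\ell(x)=n+L(1-1/B)n\ge(L+1)(1-1/B)n.
\end{equation}
The terminals are the pairs $(x,a)\in[n]\times[q]$, and $(x,a)$ has priority $\ell(x)$. There are $L+1$ priorities.

A set $I\subseteq[q]^n$ of \emph{words} defines a network, whose costs we denote by $\OPT_I$. For each $c\in I$, the core has a path of $n$ edges starting at $s$, called the \emph{rail} of $c$. Rails share only $s$. The vertex at position $x\in[n]$ on the rail of $c$ is linked to $(x,c_x)$. For any word $c$, let $S_c=\{(x,c_x):x\in[n]\}$.

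An \emph{aligned interval of length $B^j$}, for $j\in[L]$, is a set $\{x:yB^j<x<(y+1)B^j\}$ with $y\in\{0,\dots,B^{L-j}-1\}$. Words $c$ and $c'$ are \emph{far} if, for every $j$ and every such interval $J$,
\[\sum_{x\in J:\ c_x=c'_x}\ell(x)\le\varepsilon B^j.\]

\subsection{Analysis}
A solution can change rails at terminals, so it can assemble pieces of many words. The next lemma shows that it must still pay almost in full for each priority.

\begin{lemma}\label{lem:rails}
If $c\in I$, then $\OPT_I(S_c)\le n$. If $c$ is far from every word of $I$, then $\OPT_I(S_c)\ge(L+1)(1-1/B)n/(1+\varepsilon)$.
\end{lemma}
\begin{proof}
If $c\in I$, take its rail at the highest rate and each of its links at the priority of its terminal.

For the second claim, the stated bound is at most $h^2$, so we may consider a PST $\mathcal T$ of weight less than $h^2$. The path from $(x,c_x)$ starts with a link to position $x$ of some rail, and must then move along that rail. Positions at distance $1,\dots,\ell(x)-1$ from $x$ are not divisible by $\ell(x)$, so by~\eqref{eq:links} their links cannot be used. The path therefore follows the rail to position $x-\ell(x)$ or $x+\ell(x)$. Let $Q_x$ be the set of these $\ell(x)$ edges.

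Any two sets $Q_x$ are nested or disjoint. They are also distinct. If $Q_x=Q_y$ with $x\ne y$, then $x$ and $y$ are its two ends, and two paths toward the root of $\mathcal T$ would cross it in opposite directions.

Suppose that $Q_y\subsetneq Q_x$, and let $c'$ be the word of their rail. Then $c'_y=c_y$. Also $\ell(y)<\ell(x)$, so $y$ lies in the aligned interval between the ends of $Q_x$. Since $c$ and $c'$ are far, the sets strictly inside $Q_x$ have total size at most $\varepsilon|Q_x|$. The inclusion-maximal sets are disjoint sets of edges of $\mathcal T$. Summing over them gives $\sum_x\ell(x)\le(1+\varepsilon)w(\mathcal T)$, and~\eqref{eq:sum} completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:code}
There are at least $M_0=\frac1n\left(\frac{\varepsilon q}{\ee L}\right)^{\varepsilon B}$ pairwise far words.
\end{lemma}
\begin{proof}
Fix $c$ and choose $c'$ uniformly at random. For an aligned interval $J$ of length $B^j$, let $Y$ be the sum of $\ell(x)/B^{j-1}$ over $x\in J$ with $c_x=c'_x$. The summands are independent and lie in $[0,1]$. As $\sum_{x\in J}\ell(x)\le LB^j$, we have $\mathbb E[Y]\le LB/q$. Hence $\Pr[Y>\varepsilon B]\le(\ee L/(\varepsilon q))^{\varepsilon B}$.

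There are fewer than $n$ aligned intervals, so at most a $1/M_0$ fraction of all words are not far from $c$. These include $c$ itself, since $B-1>\varepsilon B$. Now repeatedly select a remaining word and discard all words that are not far from it. \qed
\end{proof}

\begin{lemma}\label{lem:large}
If $k\ge L+1$, every sketch with ratio less than $(L+1)(1-1/B)/(1+\varepsilon)$ has at least $M_0$ bits. A randomized sketch that achieves such a ratio on each fixed $S$ with probability $2/3$ has $\Omega(M_0)$ bits.
\end{lemma}
\begin{proof}
Let $I$ range over all subsets of the family in Lemma~\ref{lem:code}. By Lemma~\ref{lem:rails}, the estimate for $S_c$ reveals whether $c\in I$, for each $c$ in the family. So all these networks have different sketches. In the randomized case we obtain a one-way protocol for the index problem on at least $M_0$ bits, which needs $\Omega(M_0)$ bits of communication~\cite{KNR}. \qed
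\end{proof}

\begin{proof}[Theorem~\ref{thm:stair}]
Let $L=\lfloor\alpha\rfloor$. If $k>\alpha$, then $k\ge L+1$. Fix $0<\varepsilon<1/2$ with $(L+1)/(1+\varepsilon)>\alpha$, and set $q=\lceil2\ee L/\varepsilon\rceil$ and $B=\lfloor(h/q)^{1/L}\rfloor$. For large $h$, Lemma~\ref{lem:large} applies to ratio $\alpha$ and gives at least $2^{\varepsilon B}/h=2^{\Omega(h^{1/L})}$ bits.

For the upper bound, use Lemma~\ref{lem:table} with $r=\lfloor h^{1/L}\rfloor+1$. As $r^L>h$, the ratio is at most $L$. If $k<\alpha$, then $k\le\lceil\alpha\rceil-1$, and the second bound of Lemma~\ref{lem:table} is at most $\alpha$ for a large enough constant $r$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, except the lower bound for $\delta<1/42$]
For $\delta\le2$, use Lemma~\ref{lem:span} with $t=\lceil2/\delta\rceil\le4/\delta$. The size is $O(h^{1+\delta/2}\log^2h)$, which is at most $h^{1+\delta}$ because $h^{\delta/2}\ge\log^3h$. For $\delta\ge2$, use Lemma~\ref{lem:table} with $r=\lfloor\delta/2\rfloor+1$, which has size $O(h^\delta\log h)$. This proves all upper bounds, including the asymptotic one.

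For the lower bound, let $\delta\ge1$ and fix $0<\varepsilon<1/4$. Set
\[q=\lceil h^\varepsilon\rceil,\qquad B=\lceil8\delta/\varepsilon^2\rceil,\qquad L=\min\{k-1,\lfloor\log_B(h/q)\rfloor\}.\]
Suppose that $L\ge1$. Since $L\le\log h$, we have $\varepsilon q/(\ee L)\ge h^{\varepsilon/2}$ once $h$ is large in terms of $\varepsilon$. Thus $M_0\ge h^{4\delta-1}\ge h^{2+\delta}$, and Lemma~\ref{lem:large} gives $\alpha^*\ge(1-\varepsilon)^2(L+1)$. For $L=0$ this inequality is trivial. Using $\log(h/q)\ge(1-2\varepsilon)\log h$, we obtain
\[\alpha^*(h,k,h^{1+\delta})\ge(1-4\varepsilon)\min\left\{k,\frac{\log h}{\log(9\delta/\varepsilon^2)}\right\}.\]
Taking $\varepsilon=1/8$ proves the second case of the theorem, and taking $\varepsilon$ arbitrarily small proves the asymptotic statement. For $1/42\le\delta\le1$, use the bound for $\delta=1$, since $\alpha^*$ is nonincreasing in $b$. \qed
\end{proof}

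In particular, the Borchers--Du theorem fails with priorities, and by a precise amount.

\begin{corollary}
If $m\to\infty$ and $m=h^{o(1)}$, then the worst-case ratio of $\est_m(S)$ to $\OPT(S)$ over $\mathcal N(h,h)$ is $(1+o(1))\log h/\log m$.
\end{corollary}
\begin{proof}
The upper bound is in the proof of Lemma~\ref{lem:table}, with $r=\lfloor m/2\rfloor+1$. For the lower bound, $\est_m$ is computed from at most $h^{1+m}$ bits, so Theorem~\ref{thm:main} applies. \qed
\end{proof}

\section{An $\Omega(\min\{k,\log h\}/\delta)$ lower bound for small sketches}\label{sec:small}
We now need each priority to cost $\Omega(1/\delta)$ times the length of a rail. For this, terminals must lie on few words, so that many changes of rail are needed to get from one requested terminal to another. But then words must be short, as otherwise the sketch could afford to list them all. Short words support only about $\delta\log h$ priorities. We recover the missing factor by nesting about $1/\delta$ tiers of short words, all built from the same list.

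\subsection{Construction}
Assume that $h$ is large and $6\log\log h/\log h\le\delta\le1/42$. Set $z=h^\delta$ and
\begin{gather*}
g=\left\lfloor\frac1{42\delta}\right\rfloor,\qquad D=\min\{k,g\},\qquad L=\min\{\lfloor k/D\rfloor,\lfloor\log z\rfloor\},\\
N=gD2^L,\qquad q=\left\lfloor\frac h{DN}\right\rfloor,\qquad M=\lfloor hz\rfloor+2,\qquad K=(3N)^{D-1}.
\end{gather*}
Since $g\le\log h$, we have $g^3\le z$. It follows that
\begin{equation}\label{eq:par}
DN\le z^2,\qquad q\ge\frac h{2z^2},\qquad K\le(3N)^D\le z^{3g},\qquad z^{21g}\le\sqrt h.
\end{equation}

A \emph{word} is now an element $c\in[q]^N$, and its \emph{letters} are the pairs $(x,c_x)$. For $x\in[N]$, let $\ell(x)=\gcd(x,2^{L-1})$. As $2^L$ divides $N$,
\begin{equation}\label{eq:sum2}
\sum_{x\in[N]}\ell(x)=N+(L-1)N/2\ge LN/2.
\end{equation}
The terminals are the triples $(i,x,a)\in[D]\times[N]\times[q]$. Such a terminal has \emph{tier} $i$, letter $(x,a)$, and priority $(D-i)L+1+\log\ell(x)$. There are at most $h$ terminals and $DL\le k$ priorities. Every terminal of tier $i$ has higher priority than every terminal of a later tier.

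Given a list $I$ of $M$ words, we define gadgets $X_{D+1},\dots,X_1$, each with two \emph{poles}.
\begin{itemize}
\item $X_{D+1}$ is a single core edge.
\item For $i\le D$, the poles of $X_i$ are joined in parallel by $M$ \emph{tier-$i$ strands}, one for each word $c$ of $I$. A strand consists of $3N$ copies of $X_{i+1}$ in series. The poles of these copies are the \emph{joints} of the strand, numbered $0,\dots,3N$. For $x\in[N]$, joint $N+x$ is linked to $(i,x,c_x)$.
\end{itemize}
The core is $X_1$, and $s$ is one of its poles. Each other core vertex, apart from the second pole, is an inner joint of exactly one strand, so it has at most one link. For each $i$, the tier-$i$ strands partition the core edges. Every simple pole-to-pole path in $X_i$ has $\Lambda_i=(3N)^{D+1-i}$ edges, and for $i\le D$ it lies in one tier-$i$ strand. Write $n=\Lambda_1$.

Let $\Gamma(I)$ be the graph on $[N]\times[q]$ in which two letters are adjacent if some word of $I$ has both. Words $c^1,\dots,c^j$ are \emph{scattered in $I$} if their $jN$ letters are distinct and pairwise at distance more than $2g$ in $\Gamma(I)$.

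\subsection{Analysis}
\begin{lemma}\label{lem:tiers}
Suppose that $I$ contains $K$ words that are scattered in $I'$. Then there is a set $S$ with $\OPT_I(S)\le n$ and $\OPT_{I'}(S)>gDLn/8$.
\end{lemma}
\begin{proof}
Let the words be $c^1,\dots,c^K$. A pole-to-pole path in the core for $I$ crosses $(3N)^{i-1}\le K$ copies of $X_i$. Choose the path that, for each $i\in[D]$, uses the strand of $c^y$ in the $y$th of these copies. It has $n$ edges and is linked to all terminals of
\[S=\{(i,x,c^y_x):\ i\in[D],\ y\in[(3N)^{i-1}],\ x\in[N]\}.\]
Hence $\OPT_I(S)\le n$.

Now consider a PST $\mathcal T$ for $S$ in the network of $I'$. Since $gDLn\le Nn\le h^2$, we may assume that $w(\mathcal T)<h^2$. We assign a set $Q_v$ of edges of $\mathcal T$ to each $v\in S$, and then bound the overlaps.

\smallskip\noindent\emph{The sets $Q_v$.}
Let $v=(i,x,a)\in S$. The interior of a copy of $X_{i+1}$ does not contain $s$, and its links lead to later tiers. By~\eqref{eq:links}, whenever $\pi_v$ enters such a copy, it crosses from one pole to the other. Call this a \emph{step}; it uses $\Lambda_{i+1}$ core edges.

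The path starts with a link to joint $N+x$ of a tier-$i$ strand. At an inner joint of a tier-$i$ strand, it has two ways to continue. It can take a step, which changes the joint number by one. Or it can pass through a tier-$i$ terminal to another tier-$i$ strand, which preserves the joint number. Now
\begin{equation}\label{eq:rad}
g\ell(x)\le g2^{L-1}=N/(2D)\le N/2.
\end{equation}
So after at most $g\ell(x)$ steps, the joint number is still strictly between $0$ and $3N$, and $\pi_v$ has not reached $s$. Let $Q_v$ be the set of core edges in its first $g\ell(x)$ steps. By~\eqref{eq:sum2}, the sets of tier $i$ have total size at least
\[(3N)^{i-1}\cdot g\cdot\frac{LN}2\cdot\Lambda_{i+1}=\frac{gLn}6.\]

\smallskip\noindent\emph{Overlaps within a tier.}
During these steps, $\pi_v$ changes strands only at terminals $(i,x',a')$ with $\ell(x')\ge\ell(x)$. Thus it enters and leaves strands only at joint numbers divisible by $\ell(x)$. It cannot turn around on a strand, since it is simple, and it cannot leave by the link by which it entered. So each completed visit to a strand lasts at least $\ell(x)$ steps, and $Q_v$ is covered by at most $g$ visits.

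The word of the first strand has the letter $(x,a)$, and the words of consecutive strands share a letter. Hence, if a tier-$i$ strand contains an edge of $Q_v$, all letters of its word are within distance $g$ of $(x,a)$ in $\Gamma(I')$. Because $c^1,\dots,c^K$ are scattered in $I'$, we conclude:
\begin{equation}\label{eq:one}
\text{each tier-$i$ strand meets $Q_v$ for at most one $v\in S$ of tier $i$.}
\end{equation}
In particular, the sets of one tier are pairwise disjoint.

\smallskip\noindent\emph{Overlaps between tiers.}
Let $u\in S$ have tier $i$, and let $i<i'\le D$. The set $Q_u$ is a disjoint union of pole-to-pole paths in copies of $X_{i'}$. Each of these paths has $\Lambda_{i'}$ edges and lies in one tier-$i'$ strand. By~\eqref{eq:one} it meets at most one set of tier $i'$. By~\eqref{eq:rad}, that set has size at most $N\Lambda_{i'+1}/(2D)=\Lambda_{i'}/(6D)$.

So tier $i'$ covers at most a $1/(6D)$ fraction of $Q_u$, and all later tiers together cover at most $1/6$ of it. Remove from each $Q_u$ the edges covered by later tiers. The remaining sets are pairwise disjoint, which gives
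\[w(\mathcal T)\ge\frac56\cdot D\cdot\frac{gLn}6>\frac{gDLn}8.\]
\qed
\end{proof}

It remains to show that few pairs of lists escape Lemma~\ref{lem:tiers}. Call a list \emph{light} if no letter occurs in more than $z^4$ of its words.

\begin{lemma}\label{lem:random}
Let $I$ consist of $M$ independent uniformly random words. Then $I$ is light with probability at least $1/2$. For each fixed light list $I'$, the probability that $I$ does not contain $K$ words scattered in $I'$ is at most $2^{-M}$.
\end{lemma}
\begin{proof}
A letter occurs $M/q\le4z^3$ times in expectation. It occurs more than $z^4$ times with probability at most $(4\ee/z)^{z^4}\le1/(2h)$, and there are at most $h$ letters. This proves the first claim.

In $\Gamma(I')$, each closed neighborhood has at most $Nz^4\le z^6$ letters. So each ball of radius $2g$ has at most $z^{12g}$ letters. Scan the words of $I$ in order. Keep a word if it and the words kept so far are scattered in $I'$, and reject it otherwise. Stop once $K$ words are kept.

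Reveal the letters of the next word one at a time. Each is uniform among $q$ possibilities and must avoid at most $KN$ balls. By~\eqref{eq:par}, conditioned on all previous words, the probability of rejection is at most
\[\frac{N\cdot KN\cdot z^{12g}}q\le\frac{2z^{15g+6}}h\le\frac2{\sqrt h}\le\frac1{16}.\]
We have $K\le\sqrt h\le M/2$, so the scan can fail only if at least $M/2$ words are rejected. A union bound over the set of rejected positions bounds this probability by $2^M\cdot16^{-M/2}=2^{-M}$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, lower bound for $\delta\le1/42$]
Consider a $b$-bit sketch with ratio at most $gDL/8$, and fix a light list $I'$. By Lemma~\ref{lem:tiers}, a list with the same string as $I'$ cannot contain $K$ words scattered in $I'$. By Lemma~\ref{lem:random}, a random list therefore has this string with probability at most $2^{-M}$. Light lists have total probability at least $1/2$, so they use at least $2^{M-1}$ strings. Thus $b\ge M-1>h^{1+\delta}$, and $\alpha^*(h,k,h^{1+\delta})\ge gDL/8$.

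Finally, $g\ge1/(84\delta)$. If $L=\lfloor k/D\rfloor$, then $DL\ge k/2$. Otherwise $\lfloor k/D\rfloor>1$, so $D=g$ and $DL=g\lfloor\delta\log h\rfloor\ge(\log h)/168$. In both cases $gDL=\Omega(\min\{k,\log h\}/\delta)$. \qed
\end{proof}

For every fixed $\delta>0$, the hard networks can be taken to have polynomial size. The core above has $(3NM)^D=h^{O(1/\delta)}$ edges, and in Section~\ref{sec:large} it suffices to keep $\lceil h^{2+\delta}\rceil$ of the far words.

The lower bounds also apply to the ordinary PST problem on a graph split between two processors along $h+1$ vertices. The first processor holds one of our networks, with $T$ regarded as non-terminals. The second attaches a terminal of priority $P(v)$ to each $v\in S$ by a free edge. A deterministic message from the first processor that lets the second approximate the optimum is then a sketch for these networks.

\section{Conclusions and future work}
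We showed that the table of pairwise costs used in~\cite{DKS} gives, up to a constant factor, the best ratio of any PST sketch of fixed polynomial size. We also determined what is gained by larger sketches and what is lost by smaller ones. Together with~\cite{BD,BDF}, this gives an unconditional counterpart to the hierarchy suggested in the conclusion of~\cite{DKS}. Polynomial sketches achieve ratio $1+\varepsilon$ for Steiner tree, $\Theta(\log h)$ for PST, and $h^{1/2\pm o(1)}$ with node weights.

Theorem~\ref{thm:stair} leaves a factor $\log h$ in the exponent and does not treat the boundary case $k=\alpha$. The argument of Section~\ref{sec:small} requires one string to be correct for all subsets. We do not know whether randomized sketches that answer each fixed subset with constant probability can do better when $\delta=o(1)$.

\end{document}
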